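# Kernel choice in Nadaraya–Watson estimation of a mean with missing data: the Gaussian exception and a threshold at one third

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When responses are missing at random, their mean can be estimated by averaging an inverse probability weighted Nadaraya–Watson regression on a working index. If the index recovers the conditional mean response, the estimator remains consistent when the weights are wrong. This paper asks whether the strength of that protection depends on the kernel. We assume such an index, fixed and of dimension $q$, with a positive Lipschitz density on a compact convex set. The link is twice continuously differentiable, and the true and working selection probabilities are bounded away from zero. Kernels are bounded symmetric densities with finite variance, bounded away from zero near the origin.

For a Gaussian kernel with bandwidth $h$, the smoothing bias is $O(h^2)$ however rough the error in the weights may be. For every other kernel, the worst-case smoothing bias has exact order $h^{\min(2,1+3\alpha)}$, where $\alpha\in[0,1]$ is the Hölder exponent of that error along the index. With bounded conditional variance and suitable bandwidths, a leave-one-out Gaussian estimator is root-$n$ consistent for $q\le4$, with no smoothness assumption on the selection probability. A parallel result holds for single nearest-neighbour matching: the bias is of second order, uniformly over donor densities bounded above and below, if and only if the matching norm is a Mahalanobis norm.

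*Some key words:* Characterization of the normal distribution; Kernel regression; Matching; Missing at random; Model misspecification; Working index.

## 1. INTRODUCTION

The kernel is usually regarded as the least important choice in kernel regression. Among symmetric densities it is expected to change constants and to leave rates alone. This paper describes a common estimator for which it changes the rate.

Let $(X_i,Y_i,\delta_i)$ $(i=1,\dots,n)$ be independent and identically distributed, with $Y_i$ observed only when $\delta_i=1$. We assume $\operatorname{pr}(\delta=1\mid X,Y)=\pi(X)$ and wish to estimate $\theta=E(Y)$. Hu et al. (2010) proposed to smooth the observed responses against a working index $S=\mathcal S(X)$, weighting by the inverse of a working selection probability $w(X)$, and to average the fit over the whole sample. They call $S$ an *atom* of $E(Y\mid X)$ if $E(Y\mid X)=g(S)$ for some link $g$. Their Theorem 2 shows that an atom gives consistency even if $w\ne\pi$.

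That theorem is proved for the Nadaraya–Watson smoother, with any symmetric kernel and with remainders of order $h^2$. The misspecification enters through

$$
r(s)=E\{\pi(X)/w(X)\mid S=s\},
$$

and the expansions treat $r$ as smooth. However, $r$ is what the selection model has missed, so little is known about it. We ask which kernels keep the bias at order $h^2$ when $r$ is arbitrary, and how much regularity of $r$ the other kernels need.

Analyses of related estimators obtain second-order bias by assuming that the density of the complete cases is smooth. This applies to kernel imputation and kernel matching (Cheng, 1994; Heckman et al., 1998) and to nearest-neighbour matching (Abadie & Imbens, 2006). Viel et al. (2025) relaxed the support conditions for matching, but still require a Lipschitz donor density. If the density is only Hölder continuous with exponent $\alpha$, the usual pointwise argument gives the bound $h^{1+\alpha}$. Local linear and local polynomial fits avoid the assumption, at the price of weights that can be negative (Fan, 1992; Holzmann & Meister, 2024). Our concern is with local averages, whose weights are nonnegative.

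Under the conditions of §3, the answer is as follows. Gaussian kernels need no regularity of $r$. Every other kernel has worst-case bias of exact order $h^{\min(2,1+3\alpha)}$. Thus all non-Gaussian kernels share one threshold for second-order bias, $\alpha=1/3$, well below the Lipschitz condition usually imposed. The difference is visible in root-$n$ inference. Take a scalar index and the bandwidth order $n^{-2/5}$, which Hu et al. (2010) derived for correctly specified weights. A Gaussian kernel is then root-$n$ consistent uniformly over bounded misspecifications, whereas the Epanechnikov kernel has worst-case error of order $n^{-2/5}$.

Several ingredients are classical. The Gaussian argument uses Tweedie's formula (Efron, 2011), also known as the mean shift identity (Fukunaga & Hostetler, 1975). Cheng (1995) noted the special pointwise role of Gaussian kernels in mean shift. We show that no other kernel achieves the same cancellation even after averaging. The functional equation that we reach is the one in Gauss's characterization of the normal law (Teicher, 1961). The exponent $1/3$ comes from a cubic term, as in Onsager's problem in fluid mechanics (Constantin et al., 1994), and our examples use interacting triples of frequencies, as does Eyink (1994). To our knowledge, the characterizations and the exponent $1+3\alpha$ given here are new.

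## 2. KERNEL ESTIMATION ALONG A WORKING INDEX

We allow $S\in\mathbb R^q$. The case $q=1$ is that of Hu et al. (2010), two indices are used by Hu et al. (2012), and $S=X$ with $w=1$ gives the estimator of Cheng (1994). Put $a_j=\delta_j/w(X_j)$ and $K_h(u)=h^{-q}K(u/h)$. The estimator is

$$
\hat\theta=n^{-1}\sum_{i=1}^n\hat m(S_i),\qquad
\hat m(s)=\frac{\sum_j a_jK_h(S_j-s)Y_j}{\sum_j a_jK_h(S_j-s)},
\tag{1}
$$

with $0/0=0$. We write $\hat\theta_-$ for the leave-one-out version, in which $\hat m(S_i)$ is computed without observation $i$.

Let $f$ be the density of $S$, and put $\rho=rf$. If $S$ is an atom, replacing the averages in (1) by expectations gives $\theta+\beta_h$, where

$$
\beta_h=\int\frac{\int K(u)\{g(s+hu)-g(s)\}\rho(s+hu)\,du}{\int K(u)\rho(s+hu)\,du}\,f(s)\,ds .
\tag{2}
$$

We call $\beta_h$ the smoothing bias. A kernel is called Gaussian if it equals, almost everywhere, a centred normal density with any nonsingular covariance matrix.

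## 3. ASYMPTOTIC PROPERTIES

Fix a compact convex set $\Omega\subset\mathbb R^q$ of volume $|\Omega|>0$, and a constant $\Lambda\ge4\max(|\Omega|,|\Omega|^{-1})$.

*Condition 1.* The kernel $K$ is a bounded density with $K(-u)=K(u)$ and $\int|u|^2K(u)\,du<\infty$. It is bounded away from zero near the origin.

*Condition 2.* Both $\pi$ and $w$ take values in $[1/\Lambda,1]$, and $\operatorname{var}(Y\mid X)\le\Lambda$.

*Condition 3.* The density $f$ vanishes outside $\Omega$. On $\Omega$ it lies in $[1/\Lambda,\Lambda]$ and has Lipschitz constant at most $\Lambda$.

*Condition 4.* We have $E(Y\mid X)=g(S)$, where $g$ is twice continuously differentiable. On $\Omega$, $g$ and its first two derivatives are bounded by $\Lambda$.

A configuration consists of a law of $(X,Y,\delta)$, an index function and a function $w$. Let $\mathcal P_0$ be the class of configurations satisfying Conditions 2–4. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the subclass in which $|r(s)-r(t)|\le\Lambda|s-t|^\alpha$ on $\Omega$. Positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, may depend on $K,\Omega,\Lambda$ and $\alpha$, but not on $n$, $h$ or the configuration.

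**THEOREM 1.** *Suppose that Condition 1 holds, and let $0\le\alpha\le1$ and $h\to0$.*

(i) *If $K$ is Gaussian, then $\sup_{\mathcal P_\alpha}|\beta_h|\asymp h^2$.*

(ii) *If $K$ is not Gaussian, then $\sup_{\mathcal P_\alpha}|\beta_h|\asymp h^{\min(2,1+3\alpha)}$.*

(iii) *If $K$ is not Gaussian and $0<\alpha<1/3$, some fixed member of $\mathcal P_\alpha$ has $\limsup_{h\to0}h^{-1-3\alpha}|\beta_h|>0$.*

Table 1. *Worst-case order of the smoothing bias over $\mathcal P_\alpha$*

| | $\alpha=0$ | $0<\alpha<1/3$ | $1/3\le\alpha\le1$ |
|---|---|---|---|
| Bound from the pointwise argument | $h$ | $h^{1+\alpha}$ | $h^{1+\alpha}$ |
| Exact order, non-Gaussian kernel | $h$ | $h^{1+3\alpha}$ | $h^2$ |
| Exact order, Gaussian kernel | $h^2$ | $h^2$ | $h^2$ |

The upper bound in (i) has a short proof, which we give now. All other proofs are in the Appendix.

*Proof of the upper bound in Theorem 1(i).* Define

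$$
A(s)=\int uK(u)\rho(s+hu)\,du,\qquad D(s)=\int K(u)\rho(s+hu)\,du,
$$

and let $\phi=f\nabla g$, which is zero outside $\Omega$. By convexity, a ball of bounded radius $t$ centred in $\Omega$ meets $\Omega$ in volume at least $ct^q$. Hence $c\le D\le C$ on $\Omega$ for $h\le1$. For any kernel, Taylor expansion of $g$ in (2) now gives

$$
\beta_h=h\int_\Omega\phi^{\mathrm T}A/D\,ds+O(h^2).
\tag{3}
$$

Since $\phi$ is Lipschitz on $\Omega$, the divergence theorem shows that, for a fixed matrix $V$ and any Lipschitz function $L$,

$$
\Bigl|\int_\Omega\phi^{\mathrm T}V\nabla L\,ds\Bigr|\le C\Bigl(\int_\Omega|L|+\int_{\partial\Omega}|L|\Bigr).
\tag{4}
$$

If $K$ is the $N(0,V)$ density, then $A/D=hV\nabla\log D$. As $\log D$ is bounded, (3) and (4) give $\beta_h=O(h^2)$. $\square$

*Remark 1.* The vector $hA(s)/D(s)$ is the average displacement from $s$ of the complete cases used at $s$. It can have order $h$ for any kernel. For the Gaussian kernel it is $h^2$ times the gradient of a bounded function, so displacements at neighbouring points cancel. For any symmetric kernel, the terms linear and quadratic in the fluctuations of $\log\rho$ also cancel. The cubic term cancels only for the Gaussian.

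The next lemma transfers Theorem 1 to the estimator.

**LEMMA 1.** *Suppose that Condition 1 holds, $h\to0$ and $nh^q/\log n\to\infty$. Then*

$$
\sup_{\mathcal P_0}E|\hat\theta-\theta-\beta_h|=O\{n^{-1/2}+h(nh^q)^{-1/2}\},
$$

*and the same holds for $\hat\theta_-$.*

**COROLLARY 1.** *Let $K$ be a non-Gaussian kernel satisfying Condition 1. The following statements hold for $\hat\theta$ and for $\hat\theta_-$.*

(i) *Let $q\le2$ and $h=n^{-\zeta}$ with $0<\zeta<1/q$. The mean absolute error is $O(n^{-1/2})$ uniformly over $\mathcal P_\alpha$ if and only if $\zeta\min(2,1+3\alpha)\ge1/2$.*

(ii) *For $q=1$ and $h=n^{-2/5}$, this condition is $\alpha\ge1/12$. If $0<\alpha<1/12$, root-$n$ consistency fails at some fixed member of $\mathcal P_\alpha$.*

(iii) *If $q\ge2$, no bandwidth sequence with $h\to0$ and $nh^q/\log n\to\infty$ gives mean absolute error $O(n^{-1/2})$ uniformly over $\mathcal P_0$.*

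The Gaussian identity also holds for the empirical distribution of the complete cases, which has no density. This yields bounds with no lower limit on the bandwidth.

**THEOREM 2.** *Let $K$ be Gaussian and $0<h\le1$.*

(i) *We have*

$$
\sup_{\mathcal P_0}E(\hat\theta_--\theta)^2\le C\,(n^{-1}+h^4+n^{-4/q}).
\tag{5}
$$

*If $q\le2$, the same bound holds for $\hat\theta$.*

(ii) *Suppose that $nh^q\to\infty$ and $nh^4\to0$, which requires $q\le3$. At each fixed member of $\mathcal P_0$,*

$$
\hat\theta_--\theta=n^{-1}\sum_{i=1}^n\Bigl[g(S_i)-\theta+\frac{\delta_i\{Y_i-g(S_i)\}}{w(X_i)r(S_i)}\Bigr]+o_p(n^{-1/2}).
\tag{6}
$$

*If $q\le2$, the same expansion holds for $\hat\theta$.*

(iii) *If $q=1$, the bound (5) for $\hat\theta$ remains valid when the $w(X_j)$ are replaced by arbitrary numbers in $[1/\Lambda,1]$ computed from $\{(X_i,\delta_i):i=1,\dots,n\}$.*

*Remark 2.* By (5), $\hat\theta_-$ is uniformly root-$n$ consistent for $q\le4$ and every $h\le n^{-1/4}$. If $\pi/w$ is a function of $S$, then $wr=\pi$, and (6) contains the efficient influence function of the nonparametric model (Hahn, 1998). In particular, take $S=X$ and $w=1$. Leave-one-out Gaussian smoothing is then efficient for up to three covariates, although the selection probability may be nowhere continuous. Part (iii) allows the selection model to be fitted to the same sample by any method, with no sample splitting and no convergence of the fit.

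## 4. REMARKS ON THE CHOICE OF MATCHING METRIC

As $h\to0$, Gaussian smoothing becomes nearest-neighbour matching in a Mahalanobis norm, that is, a norm whose unit ball is an ellipsoid. It is natural to ask whether these norms are also exceptional.

We use the two-sample form of the problem, as in Viel et al. (2025). Donors $T_1,\dots,T_n$ are drawn independently from a density $\rho$ on $\Omega$, and recipients have density $f$. For a norm $\|\cdot\|_B$ with unit ball $B$, let $T(s)$ be the donor nearest to $s$. The matching bias is

$$
\beta_n(B)=E\int_\Omega[g\{T(s)\}-g(s)]f(s)\,ds .
$$

Let $\mathcal Q$ consist of the triples $(f,g,\rho)$ in which $f$ satisfies Condition 3, $g$ has the smoothness in Condition 4, and $1/\Lambda\le\rho\le\Lambda$ on $\Omega$. Constants may now depend on $B$.

**THEOREM 3.** *If $B$ is an ellipsoid, then $\sup_{\mathcal Q}|\beta_n(B)|=O(n^{-2/q})$. For every other norm, $\sup_{\mathcal Q}|\beta_n(B)|\asymp n^{-1/q}$.*

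The first assertion is the zero-bandwidth form of the Gaussian identity, and the main content is the converse. For example, matching on three covariates in the maximum norm, or in the sum of absolute differences, has worst-case bias of order $n^{-1/3}$. In the Euclidean norm the bias is $O(n^{-2/3})$.

## 5. CONCLUSION

Under the conditions of §3, an atom of $E(Y\mid X)$ gives consistency with any kernel. Only a Gaussian kernel gives second-order bias for all bounded errors in the weights. The other kernels need one third of a derivative. The unfavourable errors oscillate on the scale of the bandwidth, so this is a statement about guaranteed performance, and it does not rank kernels when $r$ is smooth.

We have treated the index as fixed and as an exact atom. Estimated indices, and the other half of double robustness, in which $w$ is correct and the index is not an atom, are not covered.

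## APPENDIX

### *Proofs*

We use two consequences of the convexity of $\Omega$. First, for every $z\in\mathbb R^q$,

$$
|\{s\in\Omega:s+z\notin\Omega\}|\le C|z|,\qquad \int|\phi(s+z)-\phi(s)|\,ds\le C|z|.
\tag{A1}
$$

Second, suppose that $F$ is bounded and has a fixed period in each coordinate, and let $\operatorname{av}(F)$ be its average over a period. Period cells of $F(\cdot/h)$ that meet $\partial\Omega$ have total volume $O(h)$, so

$$
\int_\Omega F(s/h)\,ds=|\Omega|\operatorname{av}(F)+O(h\sup|F|).
\tag{A2}
$$

Call $\xi=(\xi_1,\xi_2,\xi_3)\in(\mathbb R^q)^3$ *admissible* if its coordinates are rational, $\xi_1+\xi_2+\xi_3=0$, and $\xi_i\ne\pm2\xi_j$ for all $i,j$. Taking $i=j$ shows that no $\xi_i$ is zero. Admissible triples are dense among triples with zero sum. For such a triple put

$$
\chi(t)=\sum_{j=1}^3\sin(\xi_j^{\mathrm T}t).
$$

If $U(t)=\sum_jv_j\cos(\xi_j^{\mathrm T}t)$ and $Z(t)=\sum_jz_j\sin(\xi_j^{\mathrm T}t)$, with vectors $v_j$ and scalars $z_j$, then

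$$
\operatorname{av}(U)=\operatorname{av}(UZ)=0,\qquad
\operatorname{av}(UZ^2)=-\tfrac12(v_1z_2z_3+z_1v_2z_3+z_1z_2v_3).
\tag{A3}
$$

Indeed, $UZ$ is odd. A product of one cosine and two sines has average $-1/4$ when its three indices are distinct, and contains no zero frequency otherwise.

**LEMMA A1.** *Under Condition 1, let $k(\omega)=\int\cos(\omega^{\mathrm T}u)K(u)\,du$ and*

$$
\Gamma(\xi)=\nabla k(\xi_1)k(\xi_2)k(\xi_3)+k(\xi_1)\nabla k(\xi_2)k(\xi_3)+k(\xi_1)k(\xi_2)\nabla k(\xi_3).
$$

*If $K$ is not Gaussian, then $\Gamma(\xi)\ne0$ for some admissible $\xi$.*

*Proof.* Suppose not. By continuity, $\Gamma$ vanishes on all triples with zero sum. Near the origin $k>0$, and the odd continuous function $\psi=\nabla\log k$ satisfies $\psi(\xi_1)+\psi(\xi_2)=\psi(\xi_1+\xi_2)$. It is therefore linear there. Thus $k(\omega)=\exp(-\omega^{\mathrm T}V\omega/2)$ on some ball $|\omega|<R$, where $V=\int uu^{\mathrm T}K(u)\,du$.

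The triple $(-\omega/2,-\omega/2,\omega)$ now gives $\nabla k(\omega)=-V\omega\,k(\omega)$ for $|\omega|<2R$. Hence the same formula for $k$ holds on the doubled ball, and by iteration everywhere. This makes $K$ Gaussian, a contradiction. $\square$

*Proof of Theorem 1.* Formula (3) remains true if $A$ and $D$ are computed from any extension of $\rho|_\Omega$ to $\mathbb R^q$ that is bounded above and away from zero. Such a replacement changes $A(s)/D(s)$ by at most

$$
C\int(1+|u|)K(u)1(s+hu\notin\Omega)\,du,
$$

whose integral over $\Omega$ is $O(h)$ by (A1).

*Step 1: the upper bound in (ii).* For $\alpha=0$, the bound follows from (3) and $|A/D|\le C$. Since $\Omega$ is bounded, the case $\alpha>1/3$ follows from the case $\alpha=1/3$. So let $0<\alpha\le1/3$.

Extend $x=\log\rho$ from $\Omega$ to $\mathbb R^q$ by composing it with the projection onto $\Omega$. The extension is bounded and $\alpha$-Hölder. For fixed $s$, write $x_u=x(s+hu)$ and $y_u=x_u-x(s)$, and let $\langle\cdot\rangle$ denote integration against $K(u)\,du$. We have $|y_u|\le C\min\{1,(h|u|)^\alpha\}$, $\langle u\rangle=0$ and $\langle|u|^{1+3\alpha}\rangle<\infty$. Therefore

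$$
\begin{aligned}
\frac AD=\frac{\langle ue^{y_u}\rangle}{\langle e^{y_u}\rangle}
&=\langle uy_u\rangle+\tfrac12\langle uy_u^2\rangle-\langle uy_u\rangle\langle y_u\rangle+O(h^{3\alpha})\\
&=\langle u(x_u+x_u^2/2)\rangle-\langle ux_u\rangle\langle x_u\rangle+O(h^{3\alpha}).
\end{aligned}
$$

Let $F=x+x^2/2$. The integral of the first term against $\phi$ equals

$$
\iint K(u)F(s)\{\phi(s-hu)-\phi(s)\}^{\mathrm T}u\,ds\,du,
$$

which is $O(h)$ by (A1). The integral of the product term is

$$
I=\iiint\phi(s)^{\mathrm T}u\,K(u)K(v)\,x(s+hu)x(s+hv)\,ds\,du\,dv .
$$

Substitute $s\mapsto s-h(u+v)$, and then $(u,v)\mapsto(-u,-v)$. The result is the same integral with $\phi(s)$ replaced by $-\phi(s+hu+hv)$. Averaging the two expressions and using (A1) gives $I=O(h)$. By (3), $\beta_h=O(h^2+h^{1+3\alpha})$.

In the remaining steps we take $X=S$ uniform on $\Omega$, $w=1$ and $Y=g(S)$, so that $r=\pi$.

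*Step 2: the lower bound $ch^2$, for every kernel.* Let $g$ be a small, smooth, nonzero function with compact support in the interior of $\Omega$, and let $\pi=e^g/2$. This configuration belongs to $\mathcal P_\alpha$.

In the numerator of the ratio in (2), replace $\rho$ by $\tilde\rho=e^g/(2|\Omega|)$ on all of $\mathbb R^q$. This changes nothing if $s$ is outside the support of $g$. Otherwise the change is at most $C\int_{|u|>c/h}K=o(h^2)$. With $V=\int uu^{\mathrm T}K(u)\,du$, the numerator is thus

$$
h^2\tilde\rho\,\{\nabla g^{\mathrm T}V\nabla g+\tfrac12\operatorname{tr}(V\nabla^2g)\}+o(h^2),
$$

uniformly in $s$. The denominator is bounded below and tends to $\tilde\rho(s)$ at interior points. Since $\int\nabla^2g=0$,

$$
h^{-2}\beta_h\to|\Omega|^{-1}\int\nabla g^{\mathrm T}V\nabla g>0 .
$$

This completes (i), and (ii) for $\alpha\ge1/3$.

*Step 3: the lower bound for $\alpha<1/3$.* Choose $\xi$ by Lemma A1, and let $g(s)=v^{\mathrm T}s$, with $v$ a small positive multiple of $\Gamma=\Gamma(\xi)$. For small $\eta>0$ consider

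$$
\pi(s)=r_0(s)\{1+\eta\chi(s/h)\},
$$

where $r_0$ takes values in $[1/3,2/3]$ and has Lipschitz constant $\lambda$ on $\mathbb R^q$. Use the same formula to extend $\rho$. Put

$$
\begin{aligned}
\chi_0(t)&=\langle\chi(t+u)\rangle=\sum_jk(\xi_j)\sin(\xi_j^{\mathrm T}t),\\
\chi_1(t)&=\langle u\chi(t+u)\rangle=-\sum_j\nabla k(\xi_j)\cos(\xi_j^{\mathrm T}t).
\end{aligned}
$$

Then $A(s)/D(s)=\Psi(s/h)+O(\lambda h)$, where

$$
\Psi=\frac{\eta\chi_1}{1+\eta\chi_0}=\eta\chi_1-\eta^2\chi_1\chi_0+\eta^3\chi_1\chi_0^2+O(\eta^4).
$$

By (A3), $\operatorname{av}(\Psi)=\eta^3\Gamma/2+O(\eta^4)$. Hence (3) and (A2) give

$$
\beta_h=\tfrac12h\eta^3v^{\mathrm T}\Gamma+O\{h\eta^4+(1+\lambda)h^2\}.
\tag{A4}
$$

Take $r_0=1/2$ and $\eta=\epsilon h^\alpha$, with $\epsilon$ a small constant. Since $|\pi(s)-\pi(t)|\le C\epsilon h^\alpha\min(1,|s-t|/h)$, the configuration belongs to $\mathcal P_\alpha$. Formula (A4) gives $\beta_h\ge ch^{1+3\alpha}$ for small $h$, which completes (ii).

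*Step 4: a fixed configuration.* Let $0<\alpha<1/3$, and choose an integer $N>\max\{3,1/(1-3\alpha)\}$. Put $h_1=2^{-2/5}$, $h_{j+1}=h_j^N$ and

$$
\pi(s)=\tfrac12\prod_{j\ge1}\{1+\epsilon h_j^\alpha\chi(s/h_j)\}.
$$

Because $h_j$ decreases at least geometrically, $\sum_jh_j^\alpha\min(1,z/h_j)\le Cz^\alpha$ for $z>0$. Thus the configuration belongs to $\mathcal P_\alpha$ for small $\epsilon$.

Let $h=h_j$. The factors after the $j$th have product $1+O(h^{N\alpha})$, so by (3) they change $\beta_h$ by $O(h^{1+N\alpha}+h^2)$. The factors before the $j$th, together with the factor $1/2$, form a function $r_0$ with $\lambda=O(h^{-1/N})$. All error terms in (A4) are then $o(h^{1+3\alpha})$, which proves (iii). $\square$

*A decomposition.* Both estimators have the form $n^{-1}\sum_{i,j}P_{ij}Y_j$. The weights $P_{ij}\ge0$ are functions of $\mathcal X=\{(X_i,\delta_i):i=1,\dots,n\}$. Put $\varepsilon_j=Y_j-g(S_j)$, $W_j=\sum_iP_{ij}$ and $b_i=\sum_jP_{ij}\{g(S_j)-g(S_i)\}$. The estimation error is

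$$
n^{-1}\sum_i\{g(S_i)-\theta\}+n^{-1}\sum_jW_j\varepsilon_j+R_n,\qquad R_n=n^{-1}\sum_ib_i .
\tag{A5}
$$

There is an additional bounded term if some denominator vanishes. In each use below, that event has probability smaller than every power of $n^{-1}$, so we omit the term. Given $\mathcal X$, the $\varepsilon_j$ are independent and centred. The first two terms of (A5) therefore have mean square $O(n^{-1})$ whenever $E(W_j^2)\le C$.

*Proof of Lemma 1.* Write the ratio in (2) as $Q(s)/D(s)$, so that $|Q/D|\le Ch$. Let

$$
\hat Q_i=n^{-1}\sum_ja_jK_h(S_j-S_i)\{g(S_j)-g(S_i)\},\qquad \hat D_i=n^{-1}\sum_ja_jK_h(S_j-S_i),
$$

omitting $j=i$ in the leave-one-out case. Since $K$ is bounded with finite second moment,

$$
E\{\hat Q_i-Q(S_i)\}^2\le Ch^2/(nh^q),\qquad E\{\hat D_i-D(S_i)\}^2\le C/(nh^q).
$$

By Bernstein's inequality, $\min_i\hat D_i\ge c$ except on an event of probability at most $Cn\exp(-cnh^q)$. On that exceptional event we use $W_j\le n$ and $|b_i|\le C$, so its contribution is negligible.

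Outside it, $W_j\le Cn^{-1}\sum_iK_h(S_j-S_i)$, which has bounded second moment. Also

$$
|b_i-Q(S_i)/D(S_i)|\le C|\hat Q_i-Q(S_i)|+Ch|\hat D_i-D(S_i)|.
$$

Finally, $n^{-1}\sum_iQ(S_i)/D(S_i)$ has mean $\beta_h$ and variance $O(h^2/n)$. The result follows from (A5). $\square$

*Proof of Corollary 1.* For $q\le2$, the bound in Lemma 1 is $O(n^{-1/2})$, so (i) follows from Theorem 1(ii). For (ii), use the configuration of Step 4. Each $h_j$ equals $n_j^{-2/5}$ for an integer $n_j$, and $n_j^{1/2}\beta_{h_j}\to\infty$ when $\alpha<1/12$. In (iii), $n^{-1/2}=o(h)$, so the bound in Lemma 1 is $o(h)$, while $\sup_{\mathcal P_0}|\beta_h|\asymp h$. $\square$

For Theorem 2, a linear change of coordinates reduces $K$ to the standard normal density. We may assume that $n$ is large. Put $\ell=\max(h,n^{-1/q})$ and $\nu=n\ell^q\ge1$. For a set $J$ that omits at most two indices, define

$$
e_j(s)=a_je^{-|S_j-s|^2/(2h^2)},\qquad p_j(s)=\frac{e_j(s)}{\sum_{l\in J}e_l(s)},\qquad L(s)=h^2\log\Bigl\{\nu^{-1}\sum_{l\in J}e_l(s)\Bigr\}.
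$$

If $J$ contains no complete case, set $p_j=L=0$. In all cases,

$$
\nabla L(s)=\sum_{j\in J}p_j(s)(S_j-s).
\tag{A6}
$$

In the next lemma, $\|\cdot\|$ is an $L^m$ norm of any fixed integer order. It is conditional on a bounded number of the pairs $(X_i,\delta_i)$, and $s\in\Omega$ is fixed or is a function of those pairs. Constants may depend on $m$ and on the number of pairs.

**LEMMA A2.** (a) *If pair $j\in J$ is among those conditioned on, then $\|p_j(s)\|\le C\nu^{-1}e^{-c|S_j-s|/\ell}$.*

(b) *Let $H_i\ge0$ be random variables. Suppose that $\|H_i\|\le C\nu^{-1}e^{-c|S_i-s|/\ell}$ whenever up to $m$ further pairs, including pair $i$, are added to the conditioning. Then $\|\sum_iH_i\|\le C$.*

(c) *For $\kappa=1,2$, we have $\|\sum_{j\in J}p_j(s)|S_j-s|^\kappa\|\le C\ell^\kappa$. Moreover, $\|L(s)\|\le C\ell^2$.*

*Proof.* Let $\ell\le t\le1+\operatorname{diam}\Omega$. The number of unconditioned complete cases within distance $t$ of $s$ is binomial, with mean at least $cnt^q$. Chernoff's bound gives

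$$
\sum_{l\in J}e_l(s)\ge c\nu e^{-t^2/(2h^2)}
\tag{A7}
$$

except with probability at most $e^{-cnt^q}\le e^{-c\nu t/\ell}$.

For (a), let $z=|S_j-s|$ and $t=\max(\ell,z/2)$. Where (A7) fails, use $p_j\le1$ and $\nu t/\ell\ge(\nu+t/\ell)/2$. Where it holds,

$$
p_j\le C\nu^{-1}\exp\{(t^2-z^2)/(2h^2)\}.
$$

This suffices if $z\ge2\ell$ or if $\ell=h$. In the remaining case $\nu=1$ and $z<2\ell$, so $p_j\le1$ suffices.

For (b), let $\tau_i$ be the assumed bound. Expand the $m$th power, and apply the conditional Hölder inequality to each product. This gives $\|\sum_iH_i\|\le\|\sum_i\tau_i\|$. The $\tau_i$ are bounded by $C$. The unconditioned ones are independent, with means at most $C\ell^q/\nu=C/n$. Hence their sum has bounded moments.

The first assertion in (c) follows from (a) and (b). For the second, $L\le h^2\nu^{-1}\sum_le_l$, and the last sum divided by $\nu$ has bounded moments by the same argument. In the other direction, (A7) gives $-L\le t^2/2+Ch^2$ except with probability $e^{-ct/\ell}$. At the largest value of $t$ the exceptional probability is at most $e^{-cn}$, and $|L|\le C\log n$ always. Integrating the tail gives $\|L\|\le C\ell^2$. $\square$

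*Proof of Theorem 2.* (i) For $\hat\theta_-$, the weights are $P_{ij}=p_{ij}$, where $p_{ij}=p_j(S_i)$ is computed with $i$ omitted from $J$. Parts (a) and (b) of Lemma A2 give $E(W_j^4)\le C$.

Put $b(s)=\sum_{j\in J}p_j(s)\{g(S_j)-g(s)\}$. Taylor expansion, (A6) and (4) give

$$
\Bigl|\int bf\Bigr|\le C\Bigl\{\int_\Omega|L|+\int_{\partial\Omega}|L|+\int_\Omega\sum_{j\in J}p_j(s)|S_j-s|^2\,ds\Bigr\}.
$$

By Lemma A2(c) and Minkowski's inequality,

$$
E\Bigl(\int bf\Bigr)^2\le C\ell^4 .
\tag{A8}
$$

With $J=\{2,\dots,n\}$ we have $E(R_n)=E(b_1)=E\int bf$. Thus $|E(R_n)|\le C\ell^2$.

For the variance we use the inequality of Efron & Stein (1981), in the form $\operatorname{var}(Z)\le\sum_jE(Z-Z_j)^2$ for any $Z_j$ not involving observation $j$. Take $Z=nR_n$ and $Z_j=\sum_{i\ne j}b_i^{(j)}$, where $b_i^{(j)}$ is $b_i$ computed without observation $j$. Then

$$
Z-Z_j=b_j+\sum_{i\ne j}p_{ij}\{g(S_j)-g(S_i)-b_i^{(j)}\}.
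$$

By parts (a) and (c) of Lemma A2 and the Cauchy–Schwarz inequality, the absolute values of the summands, divided by $\ell$, satisfy the hypothesis of part (b) with $s=S_j$. Also $E(b_j^2)\le C\ell^2$. Hence $E(Z-Z_j)^2\le C\ell^2$, and

$$
E(R_n^2)\le C(\ell^4+\ell^2/n).
\tag{A9}
$$

Together with (A5), this proves (5).

For $\hat\theta$, let $p_{ii}=p_i(S_i)$, computed with no index omitted. The weights are $P_{ii}=p_{ii}$ and $P_{ij}=(1-p_{ii})p_{ij}$ for $j\ne i$, and $\|p_{ii}\|\le C/\nu$. By Lemma A2, passing from $\hat\theta_-$ to $\hat\theta$ changes each $W_j$ by $O(1/\nu)$, and $R_n$ by $O(\ell/\nu)$, in $L^2$. For $q\le2$ we have $\ell/\nu\le(n\nu)^{-1/2}$, so

$$
E(\hat\theta-\hat\theta_-)^2\le C/(n\nu).
$$

This extends (i), and also (ii), to $\hat\theta$.

(ii) Here $\ell=h$ for large $n$, and $R_n=o_p(n^{-1/2})$ by (A9). By (A5), it is enough to prove that $W_1-a_1/r(S_1)\to0$ in $L^2$. As fourth moments are bounded, convergence in $L^1$ suffices.

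Let $\hat D_i$ be the leave-one-out quantity in the proof of Lemma 1, and put

$$
\tilde p_{ij}=\frac{a_jK_h(S_j-S_i)}{n\rho(S_i)}=p_{ij}\frac{\hat D_i}{\rho(S_i)}.
$$

By exchangeability,

$$
E\Bigl|W_1-\sum_{i\ne1}\tilde p_{i1}\Bigr|\le E\sum_{j\ne1}|p_{1j}-\tilde p_{1j}|\le E\Bigl|1-\frac{\hat D_1}{\rho(S_1)}\Bigr|\to0 .
$$

Moreover, $\sum_{i\ne1}\tilde p_{i1}\to a_1f(S_1)/\rho(S_1)=a_1/r(S_1)$ in $L^1$. Both limits hold because the conditional variances are $O\{(nh^q)^{-1}\}$, and $K_h*F\to F$ in $L^1$ for every integrable $F$.

(iii) Compare the fitted weights with the choice $w=1$, omitting no index from $J$. Each $p_j(s)$ increases by a factor of at most $\Lambda$, and $L(s)$ changes by at most $h^2\log\Lambda$. Thus $E(W_j^2)\le C$ and (A8) remain valid. Now $R_n=\int b\,dF_n$, where $F_n$ is the empirical distribution function of the index.

Let $T$ equal $S_j$ with probability $p_j(s)$, and let $E_s$ denote expectation under this law. Then

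$$
\Bigl|\frac d{ds}E_s\{g(T)\}\Bigr|=h^{-2}|\operatorname{cov}_s\{g(T),T\}|\le\Lambda h^{-2}\operatorname{var}_s(T)=\Lambda\frac d{ds}E_s(T).
$$

Since $E_s(T)\in\Omega$, the total variation of $b$ on $\Omega$ is at most $C$, whatever the weights. Consequently $|R_n-\int bf|\le C\sup|F_n-F|$, where $F$ is the distribution function of $S$. The right-hand side has mean square $O(n^{-1})$, and (A5) completes the proof. $\square$

*Proof of Theorem 3.* For every norm, $\operatorname{pr}\{|T(s)-s|>t\}\le e^{-cnt^q}$ uniformly in $s\in\Omega$. Hence $E|T(s)-s|^2\le Cn^{-2/q}$ and $\beta_n(B)=O(n^{-1/q})$.

If $\|u\|_B^2=u^{\mathrm T}V^{-1}u$, put $L(s)=-\min_j\|T_j-s\|_B^2/2$. Then $T(s)-s=V\nabla L(s)$ almost everywhere. Taylor expansion and (4) give $\beta_n(B)=O(n^{-2/q})$.

For the converse, let $f$ be uniform and $g(s)=v^{\mathrm T}s$. Fix an admissible triple and a small $\eta>0$. Put $\ell=(|\Omega|/n)^{1/q}$ and

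$$
\rho(s)=c_n\{1+\eta\chi(s/\ell)\}/|\Omega|\qquad(s\in\Omega).
$$

The normalizing constant $c_n$ tends to one by (A2). We have

$$
\ell^{-1}E\{T(s)-s\}=n\ell^q\int u\,\rho(s+\ell u)\Bigl(1-\int_{s+\ell\|u\|_BB}\rho\Bigr)^{n-1}du .
$$

The integrand, including the factor $n\ell^q$, is bounded by $C|u|e^{-c|u|^q}$. At each interior point $s$, the expression therefore differs by $o(1)$ from $\Phi(s/\ell)$, where

$$
\Phi(t)=\int u\{1+\eta\chi(t+u)\}\exp\Bigl\{-|B|\,\|u\|_B^q-\eta\int_{\|u\|_BB}\chi(t+z)\,dz\Bigr\}du .
$$

Dominated convergence and (A2) give $\beta_n(B)/\ell\to v^{\mathrm T}\operatorname{av}(\Phi)$.

Use polar coordinates $u=\tau y$ with $y\in\partial B$. Then $du=\tau^{q-1}d\tau\,\sigma(dy)$, where $\sigma(dy)=y^{\mathrm T}\mathbf n(y)\,\mathcal H(dy)$, $\mathbf n$ is the outer unit normal and $\mathcal H$ is surface measure. Define

$$
k_B(\omega)=\int_B\cos(\omega^{\mathrm T}z)\,dz,\qquad \gamma(\omega)=\int_{\partial B}y\sin(\omega^{\mathrm T}y)\,\sigma(dy).
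$$

The exponential factor in $\Phi$ is even in $u$, so

$$
\Phi(t)=\eta\int_0^\infty\tau^qe^{-|B|\tau^q}\Bigl\{\sum_j\gamma(\tau\xi_j)\cos(\xi_j^{\mathrm T}t)\Bigr\}\exp\Bigl\{-\eta\tau^q\sum_jk_B(\tau\xi_j)\sin(\xi_j^{\mathrm T}t)\Bigr\}d\tau .
$$

Expand in $\eta$, which is justified for small $\eta$ because $|k_B|\le|B|$. By (A3),

$$
\operatorname{av}(\Phi)=-\tfrac14\eta^3I_B(\xi)+O(\eta^4),\qquad I_B(\xi)=\int_0^\infty\tau^{3q}e^{-|B|\tau^q}\Gamma_B(\tau\xi)\,d\tau .
$$

Here $\Gamma_B$ is defined as $\Gamma$ is in Lemma A1, with $k_B$ in place of $k$ and $\gamma$ in place of $\nabla k$. If $I_B(\xi)\ne0$ for some admissible $\xi$, take $v$ to be a small multiple of $I_B(\xi)$. For small fixed $\eta$ we obtain $|\beta_n(B)|\ge cn^{-1/q}$ for all large $n$.

Otherwise, by continuity, $I_B$ vanishes on every triple with zero sum. Rescaling $\xi$ shows that

$$
\int_0^\infty\tau^{3q}e^{-z\tau^q}\Gamma_B(\tau\xi)\,d\tau=0\qquad(z>0).
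$$

Uniqueness of Laplace transforms gives $\Gamma_B(\xi)=0$ on all such triples. As in Lemma A1, $\gamma/k_B$ is additive, and hence linear, near the origin. Thus $\gamma(\omega)=V\omega\,k_B(\omega)$ there, where $V=|B|^{-1}\int yy^{\mathrm T}\sigma(dy)$ is positive definite. Both sides are analytic, so the identity holds for all $\omega$.

By the divergence theorem,

$$
\omega\,k_B(\omega)=\int_{\partial B}\mathbf n(y)\sin(\omega^{\mathrm T}y)\,\mathcal H(dy).
$$

The odd vector measures $y\,\sigma(dy)$ and $V\mathbf n(y)\mathcal H(dy)$ therefore have the same Fourier transform. It follows that $(y^{\mathrm T}\mathbf n)\,y=V\mathbf n$ almost everywhere on $\partial B$. Multiplying by $y^{\mathrm T}V^{-1}$ and using $y^{\mathrm T}\mathbf n>0$ gives $y^{\mathrm T}V^{-1}y=1$. By continuity this holds on all of $\partial B$, so $B$ is an ellipsoid. $\square$
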